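# A Short Correctness Proof for a Multiway Sorting Network Based on $n$-Sorters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Yan, and Wagh gave a network that merges $n$ sorted lists of length $m$ in $1+\lceil m/2\rceil$ stages, for $m$ prime and $n\le m$. From it they built mergers and sorting networks on $n^p$ inputs, for $n$ prime. Their proof classifies pairs of neighboring sorters into four configurations and reduces the feasible ones on binary inputs. In this work, we replace that analysis by one count along a zigzag path. The count applies directly to arbitrary ordered values and to arrays of any height. It therefore gives both of their merging theorems, including the assertion that the lists stay sorted after every stage of the basic merger.

**Index Terms:** Multiway merging, sorting networks, $n$-sorters.

## 1 Introduction

Merging is the main step in many parallel sorting networks, beginning with Batcher's odd-even network [1], [2]. The classical networks compare two values at a time. Their latency can be lowered by using **$n$-sorters**, each of which orders $n$ values in one step.

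Parker and Parberry [3] built sorting networks from such devices, and Lee and Batcher [4] extended the odd-even merge to more than two lists. Leighton's columnsort [5] treats the input as a matrix. So does the sloping-and-shaking merge of Gao and Liu [6], which merges a prime number of lists by sorting along lines of several slopes. Shi, Yan, and Wagh [7] gave a related network that needs fewer stages and sorters for many input sizes. Later results on networks with large sorters include [8], [9]. The only earlier correctness proof we know for the network of [7] is the one in that paper.

In this work, we give a simpler proof of the two merging theorems of [7]. The first merges $n\le m$ lists of prime length $m$. The second merges $n$ lists of length $n^{p-1}$, where $n$ is prime and $p\ge2$. For the prime $2$, we read the last stage as Batcher's comparator stage (see Sec. 3). Our proof differs from the original in three respects:

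- One count shows that the lists stay sorted. It replaces the permutation argument for the first stage, the classification of adjacent sorters, their recursive reduction, and the separate treatment of the first and last lists.
- The zero-one principle is not needed.
- An input list may occupy several rows of the array. The second theorem then follows from the first by a short induction.

Several ingredients are not new. Viewing the stages as sloped lines follows [6]. The divisibility obstruction that primality excludes appears as case IV in [7], and our treatment of the last stage is essentially theirs. Inequality (2) below is the usual estimate behind multiway odd-even merging [4], and corresponds to Lemma 3.3 of [7]. Our contribution is the zigzag count and its use for both theorems. Everything we use is proved here.

Sec. 2 fixes the notation. Sec. 3 states the merging results, Sec. 4 derives the sorting network, and Sec. 5 concludes. The proofs of the merging results are in the appendix.

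## 2 Background

Values belong to any totally ordered set, and **sorted** means nondecreasing. A **sorter** rearranges the values on a fixed set of wires so that they are sorted by wire number. A **stage** consists of sorters on disjoint sets of wires, and the **latency** is the number of stages.

We write $Rm$ wires, row by row, as an array with $R$ rows and $m$ columns. The value of an array $x$ in row $j$ and column $c$ is $x(j,c)$. For an integer $d\ge0$, the **lines of slope $d$** are the sets of cells

$$L_t=\{(j,c):\ c+dj=t\}.$$

Such a line moves $d$ columns to the left with each row downward. We use two kinds of stages:

- $S_d$ sorts every line of slope $d$. In particular, $S_0$ sorts the columns.
- $F$ sorts, for each $j<R$, the last $\lfloor m/2\rfloor$ cells of row $j$ together with the first $\lfloor m/2\rfloor$ cells of row $j+1$.

The classical non-messing-up theorem says that $S_0$ keeps sorted rows sorted [2], [10]; see [11] for its history and an extension to posets. A standard proof counts the values on one side of a threshold [12]. We carry that idea over to $S_d$, using the order left behind by $S_{d-1}$.

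## 3 Multiway Merging

The basic merger has $1+\lceil m/2\rceil$ stages.

> **Algorithm 1** (merging in an array of width $m$).
> Apply $S_0,S_1,\dots,S_{\lceil m/2\rceil-1}$, and then $F$.

With one list in each row, this is Alg. 1 of [7]. There, the $(m-i)$-spaced sorters of stage $i$ join $(j,c)$ to $(j+1,c-i+1)$ and are merged into chains, so that stage is $S_{i-1}$. For odd $m$, the stage $F$ consists of their final $(m-1)$-sorters. For $m=2$ their description of the last stage degenerates, and $F$ supplies the 2-sorters of the odd-even merge.

The next lemma describes the only way in which a sloped stage can disturb a row.

**Lemma 3.1.** *Let $d\ge0$, and let $x$ be an array of width $m$ with sorted rows. If $d\ge1$, assume that its lines of slope $d-1$ are also sorted. If applying $S_d$ to $x$ produces an unsorted row, then there are rows $a<b$ with*

$$m=d(b-a)\qquad\text{and}\qquad x(a,m)>x(b,1).\tag{1}$$

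Fig. 1 shows the idea. An inversion between the two lines after sorting would require four pairwise nonconsecutive cells of the zigzag, with at least one on each line. However, the only four pairwise nonconsecutive cells are $u_1,\dots,u_4$.

```
 .   .   .   .   .   .   u1
 .   .   .   .   u2  v2  .
 .   .   u3  v3  .   .   .
 u4  v4  .   .   .   .   .
```

*Fig. 1. Neighboring lines of slope 2 for $m=7$. Before $S_2$, they form the zigzag $u_1\le v_2\ge u_2\le v_3\ge u_3\le v_4\ge u_4$.*

**Theorem 3.1.** *Let $m$ be prime and $n\le m$. Suppose that the input of Alg. 1 consists of $n$ sorted lists, placed one after another, each filling one or more complete rows. Then every row is sorted after every stage, and the output is a single sorted list.*

The case of one row per list is Theorem 3.1 of [7]. The condition $n\le m$ is stated in the abstract of that paper and cannot be dropped. For example, four rows $011$ produce the output $000,\ 110,\ 111,\ 111$.

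For longer lists, the column sort is itself carried out by merging. Consider $n$ lists of length $n^{p-1}$, placed one after another on $n^p$ wires. For $0\le i\le p-1$, a **level-$i$ class** is a residue class of the wire numbers modulo $n^{p-1-i}$. It contains $n^i$ wires of each list. For $i\ge1$, we write it in increasing wire order as an array of width $n$. The columns of this array are level-$(i-1)$ classes.

> **Algorithm 2** (merging $n$ lists of length $n^{p-1}$).
> Pass $0$: apply an $n$-sorter to every level-$0$ class.
> Pass $i$, for $i=1,\dots,p-1$: apply Alg. 1 without $S_0$ to every level-$i$ class.

This is Alg. 2 of [7], whose first loop consists of our passes $0$ and $1$. A line of positive slope meets each column at most once, so no sorter has more than $n$ inputs.

**Theorem 3.2.** *For $n$ prime and $p\ge2$, Alg. 2 merges $n$ sorted lists of length $n^{p-1}$ into one sorted list, in $1+(p-1)\lceil n/2\rceil$ stages.*

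## 4 Multiway Sorting

### 4.1 Multiway sorting algorithm

Let $n$ be prime and $N=n^p$. The sorting network described in Sec. 4 of [7] is the following merge sort.

> **Algorithm 3** (sorting $n^p$ values).
> Split the wires into consecutive blocks of size $n$, and apply an $n$-sorter to each.
> For $i=2,\dots,p$, split the wires into consecutive blocks of size $n^i$, and apply Alg. 2 to each.

By Theorem 3.2, round $i$ turns sorted blocks of size $n^{i-1}$ into sorted blocks of size $n^i$. Hence the output is sorted.

### 4.2 Latency analysis

Adding the latencies of the rounds recovers the formula of [7]:

$$\sum_{i=1}^{p}\Big(1+(i-1)\Big\lceil \frac n2\Big\rceil\Big)=p+\Big\lceil \frac n2\Big\rceil\frac{p(p-1)}2.$$

Each stage has at most $N/2$ sorters with two or more inputs. For a fixed prime $n$, the network therefore has $O(N\log^2N)$ sorters.

## 5 Conclusion

We have reproved the merging theorems of Shi, Yan, and Wagh from one count along a path. The count shows that the first stage to disturb a row must have a slope dividing the width $m$. When $m$ is prime, this leaves only slope $1$, and the condition $n\le m$ excludes that slope as well.

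## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Suppose that after $S_d$ some row contains a value $\alpha$ immediately to the left of a value $\beta<\alpha$. Let these lie on the lines $L_t$ and $L_{t+1}$, and let $s$ be the number of rows that meet both lines. **Mark** the values $\ge\alpha$ on $L_t$ and the values $\le\beta$ on $L_{t+1}$.

After $S_d$, the line $L_t$ is marked from the offending row downward, and $L_{t+1}$ is marked from that row upward. So each of the $s$ rows has a mark, and one has two. Since $S_d$ keeps every value on its line, $x$ also has at least $s+1$ marks, with at least one on each line. From now on we work in $x$.

A sorted row cannot contain two marks. For $d=0$ there are only $s$ rows, which is a contradiction. Hence $d\ge1$.

Read the cells of $L_t\cup L_{t+1}$ from the top row down, and from right to left within a row. This gives a path that alternates between two kinds of steps:

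- a step from $L_{t+1}$ to $L_t$, one cell to the left;
- a step from $L_t$ to $L_{t+1}$, one row down along a line of slope $d-1$.

The path has no breaks: both coordinates change monotonically along such a zigzag, so it cannot leave the array and return. By the hypotheses on $x$, in either kind of step the value on $L_t$ is at most the value on $L_{t+1}$. As $\alpha>\beta$, no two consecutive cells are both marked.

Successive marks are therefore at least two steps apart. Some two successive marks lie on different lines, so their distance is odd and hence at least three. The stretch from the first mark to the last thus has at least $2s+1$ steps, and so at least $2s+2$ cells.

On the other hand, exactly $2s$ cells of the path are paired with another path cell in the same row, and only the two ends can be unpaired. So both ends are unpaired, and both are marked. The path then starts on $L_t$ at a cell $(a,m)$ with no right neighbor, and finishes on $L_{t+1}$ at a cell $(b,1)$ with no left neighbor. From $m+da=t$ and $1+db=t+1$ we get $m=d(b-a)$. The marks give $x(a,m)\ge\alpha>\beta\ge x(b,1)$. ∎

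### A.2 Proof of Theorem 3.1

Let $y$ be the array after $S_0$. We first note that

$$y(a,m)\le y(a+m,1)\qquad\text{for }1\le a\le R-m.\tag{2}$$

With one row per list, $R=n\le m$ and there is nothing to prove. In general, put $\theta=y(a+m,1)$. At least $a+m$ input rows begin with a value $\le\theta$, and at most $n\le m$ of them begin a list. Each of the others directly follows a row of the same list, which ends with a value $\le\theta$. So the last column has at least $a$ values $\le\theta$, which proves (2).

Now apply $S_0,S_1,\dots$ in turn, and suppose that $S_d$, with $d<m$, is the first to produce an unsorted row. Lemma 3.1 applies to its input. Since $m$ is prime, (1) forces $d=1$, $b=a+m$, and $y(a,m)>y(a+m,1)$. This contradicts (2). Hence the rows stay sorted for all slopes $d<m$.

It remains to consider $F$. If $m=2$, then $F=S_1$. Afterwards the rows are sorted, as just shown, and the end of each row is at most the start of the next. So the output is sorted.

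If $m=2k+1$, let $z$ be the array after $S_k$, and let $\mu_j=z(j,k+1)$ be the middle value of row $j$. The rows and the lines of slope $k$ are sorted, so for $j<R$,

$$\mu_j\le z(j,k+2)\le\dots\le z(j,m)\le\mu_{j+1},$$

$$\mu_j\le z(j+1,1)\le\dots\le z(j+1,k)\le\mu_{j+1}.$$

Thus the $2k$ wires between the middles of rows $j$ and $j+1$ carry values between $\mu_j$ and $\mu_{j+1}$. These blocks of wires are exactly the ones that $F$ sorts. The wires up to the first middle, and those from the last middle on, are already in order. So the output, and in particular each of its rows, is sorted. ∎

### A.3 Proof of Theorem 3.2

We show by induction that every level-$i$ class is sorted after pass $i$. This is clear for $i=0$.

Let $i\ge1$, and fix a level-$i$ class. At the input of Alg. 2, its array consists of $n$ sorted lists, each filling $n^{i-1}$ rows. Its columns are level-$(i-1)$ classes. Passes $0,\dots,i-1$ keep every value within its column and, by induction, leave the columns sorted. Their combined effect on the array is therefore $S_0$. Pass $i$ performs the rest of Alg. 1, so Theorem 3.1 with $m=n$ shows that the class is sorted.

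The level-$(p-1)$ class contains all the wires. Pass $0$ has one stage, and each later pass has $\lceil n/2\rceil$ stages, which gives the stated latency. ∎
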